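\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\R{\mathbb{R}}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}

\title{Generalized AdaGrad and Adam:\\ A Short Proof of Convergence in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
AdaGrad and Adam are standard methods for non-convex optimization in machine learning. Chakrabarti and Chopra modeled Adam and a generalized AdaGrad (G-AdaGrad) by ordinary differential equations, and stated that the gradient tends to zero along every trajectory. Their model of Adam includes the bias correction and has no regularizing constant in the denominator. Neither the gradient nor the trajectory is assumed to be bounded. We give a short, self-contained proof of both of their theorems. For Adam, a perfect square bounds the velocity, an energy inequality makes the momentum square-integrable, and one average over a short time window shows that the gradient vanishes. The proof needs no invariance principle, no appeal to Barbalat's lemma, and no integrability of the gradient. It also covers a wider range of Adam's parameters.
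\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the unconstrained problem
\begin{align}
    \min_{x \in \R^d} f(x), \label{eqn:opt}
\end{align}
for an {\em objective function} $f$ that is smooth and bounded below but need not be convex. The natural guarantee to ask of a first-order method for~\eqref{eqn:opt} is that the gradient tends to zero along its trajectory.

AdaGrad~\cite{duchi} and Adam~\cite{kingma} give each coordinate its own {\em learning rate}. AdaGrad divides each partial derivative by the square root of the sum of its past squares. Adam keeps moving averages $\mu$ of the gradient and $v$ of its coordinatewise square, and moves along $-\mu/\sqrt{v}$ scaled by a {\em bias correction}. Chakrabarti and Chopra~\cite{cc21} wrote both methods as differential equations, allowing any exponent in $(0,1)$ in place of AdaGrad's square root. Their two theorems state that $\nabla f(x(t)) \to 0$ in each model. The theorem on Adam is the harder one and is our main target, but we prove both.

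The argument for Adam in~\cite{cc21} sets out to show that the gradient is square-integrable, in order to apply Barbalat's lemma~\cite{barbalat}. It passes through a sign analysis of the derivative of the bias correction, a study of the zeros of $\mu$, and integral estimates involving $1/\mu$. Two of its steps are not valid as written, as we explain in Section~\ref{sub:conv_adam}. The same plan guides the extension in~\cite{cc22} to a larger class of algorithms.

Other continuous-time proofs concern related models under further hypotheses. Belotto da Silva and Gazeau~\cite{bg} place a constant $\varepsilon>0$ in the denominator, assume a bounded trajectory, and study its limit set. Barakat and Bianchi~\cite{bb} assume $\varepsilon>0$, a coercive objective, and a stochastic gradient with positive second moments. Huffman and Cohen~\cite{hc} treat a mean-field model with $\varepsilon>0$ and bounded forces by an invariance principle. Heredia~\cite{heredia} treats an integro-differential model with a bounded learning rate. His final step is the closest to ours: he applies a Barbalat-type criterion to the momentum, which requires that the momentum has a limit and a uniformly continuous derivative. These results do not cover the model of~\cite{cc21}, where the trajectory is not known to be bounded and the conclusion itself forces the learning rate $1/\sqrt{v}$ to diverge.

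Our proof uses three ideas that have appeared separately. The energy function is that of~\cite{bg,bb}; it descends from the heavy-ball energy~\cite{alvarez} and occurs in integrated form in~\cite{cc21}. The bound on $\mu/\sqrt{v}$ is well known in discrete time, and was derived in continuous time from the Cauchy--Schwarz inequality by Gould and Tanaka~\cite{gt} and by Gronich and Vardi~\cite{gv1,gv2}. We use a differential form of that argument. Our averaging lemma is a relative of Barbalat's lemma, proved directly in the spirit of Farkas and Wegner~\cite{fw}. What we add is the observation that these three estimates, each one line long, suffice for the full theorem.

\subsection{Summary of Contributions}
\label{sub:contri}

\begin{itemize}
    \item We give a single convergence test for both algorithms (Lemma~\ref{lem:avg}). It asks only for a bounded velocity and a square-integrable momentum.
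    \item We deduce both theorems of~\cite{cc21} in full, together with the existence of the trajectories for all time.
    \item For Adam, the condition $\lambda_2<\lambda_1$ on the averaging rates relaxes to $\lambda_2<2\lambda_1$ at no extra cost.
\end{itemize}

Relative to the earlier proofs for Adam, the \textbf{simplifications} are the following.

\begin{enumerate}
    \item We never need the gradient to be integrable, and never divide by the momentum or examine its zeros, in contrast to~\cite{cc21}.
    \item We use only the limits of the bias correction and of its derivative, in place of the sign analysis in~\cite{cc21}.
    \item We use no limit sets and no compactness of the trajectory, in contrast to~\cite{bg,bb,hc}.
    \item We pass from the energy estimate directly to the gradient. The convergence of the momentum and the uniform continuity of its derivative, used in~\cite{heredia}, are not needed.
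\end{enumerate}

\section{Continuous-Time Generalized AdaGrad}
\label{sec:adagrad}

This section fixes the assumptions, proves the convergence test, and applies it to G-AdaGrad.

\begin{assumption} \label{assump_1}
The function $f:\R^d\to\R$ is bounded below.
\end{assumption}

\begin{assumption} \label{assump_2}
The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

Both follow from the hypotheses of~\cite{cc21}, where $f$ attains its minimum and is twice differentiable with bounded Hessian entries. (The wording there is ``bounded above'', and the condition is identified with Lipschitz continuity of $\nabla f$.) Adding a constant to $f$ changes nothing below, so we take $f\geq 0$. Assumption~\ref{assump_2} gives the Taylor bound $f(x+y)\leq f(x)+\nabla f(x)^Ty+\frac{L}{2}\norm{y}^2$. With $y=-\nabla f(x)/L$ and $f(x+y)\geq0$, this yields the standard inequality
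\begin{align}
    \norm{\nabla f(x)}^2 \leq 2L f(x). \label{eqn:grad}
\end{align}
Along a curve $x(t)$ we write $g(t)=\nabla f(x(t))$, with coordinates $g_i(t)$.

\subsection{Description of Generalized AdaGrad}
\label{sub:algo_adagrad}

Given an exponent $\alpha\in(0,1)$, the G-AdaGrad model of~\cite{cc21} is
\begin{align}
    \dot{x}_{ci} = g_i^2, \qquad \dot{x}_i = -\frac{g_i}{x_{ci}^{\alpha}}, \qquad i=1,\ldots,d, \quad t\geq 0. \label{eqn:adagrad}
\end{align}
The right-hand side is locally Lipschitz on the region where every $x_{ci}$ is positive. Each initial state in this region therefore determines a unique maximal solution.

\subsection{Convergence of Generalized AdaGrad}
\label{sub:conv_adagrad}

In the following test, $m$ stands for the momentum. The case $\tau=0$ is that of a method without momentum, where $m=g$.

\begin{lemma} \label{lem:avg}
Let Assumption~\ref{assump_2} hold, and let $x:[t_0,\infty)\to\R^d$ be a $C^1$ curve with $\dot x$ bounded. Suppose that $g=m+\tau\dot m$, where $\tau\geq0$ is a constant, $m$ is square-integrable, and $m$ is $C^1$ if $\tau>0$. Then $\lim_{t\to\infty}g(t)=0$.
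\end{lemma}

\begin{proof}
The function $g$ is $M$-Lipschitz with $M=L\sup_t\norm{\dot x(t)}$. Fix $h>0$ and a smooth probability density $\phi$ with compact support in $(0,h)$. Comparing $g(t)$ with its average and integrating by parts,
\begin{align*}
    \norm{g(t)} - Mh \leq \norm{\int_0^h \phi(r)\,g(t+r)\,dr}
    = \norm{\int_0^h \big(\phi(r)-\tau\phi'(r)\big)\,m(t+r)\,dr}.
\end{align*}
By the Cauchy--Schwarz inequality, the right-hand side is at most $\norm{\phi-\tau\phi'}_{L^2}\big(\int_t^\infty\norm{m}^2\big)^{1/2}$, which tends to zero as $t\to\infty$. Hence $\limsup_{t\to\infty}\norm{g(t)}\leq Mh$ for every $h>0$.
\end{proof}

\begin{theorem} \label{thm:adagrad}
Let Assumptions~\ref{assump_1}--\ref{assump_2} hold and let $\alpha\in(0,1)$. For any $x(0)\in\R^d$ and any positive $x_{c1}(0),\ldots,x_{cd}(0)$, the solution of~\eqref{eqn:adagrad} exists for all $t\geq0$, and $\lim_{t\to\infty}\nabla f(x(t))=0$. In addition, for every $t\geq0$,
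\begin{align}
    f(x(t)) = f(x(0)) + \sum_{i=1}^d \frac{x_{ci}(0)^{1-\alpha}-\left(x_{ci}(0)+\int_0^t g_i(r)^2\,dr\right)^{1-\alpha}}{1-\alpha}. \label{eqn:ft}
\end{align}
\end{theorem}

\begin{proof}
On the maximal interval of existence, $x_{ci}(t)=x_{ci}(0)+\int_0^t g_i^2\geq x_{ci}(0)$ and
\begin{align*}
    \frac{d}{dt}\left(f(x)+\sum_{i=1}^d\frac{x_{ci}^{1-\alpha}}{1-\alpha}\right)
    = \sum_{i=1}^d\left(-\frac{g_i^2}{x_{ci}^{\alpha}}+\frac{g_i^2}{x_{ci}^{\alpha}}\right)=0,
\end{align*}
which gives~\eqref{eqn:ft}. Every term of the conserved quantity is non-negative, so $f(x)$ and $x_c$ are bounded. Then $g$ is bounded by~\eqref{eqn:grad}, and $\dot x$ is bounded because $x_{ci}\geq x_{ci}(0)>0$. The solution therefore exists for all time. Since $x_c$ is bounded, $g$ is square-integrable, and Lemma~\ref{lem:avg} applies with $m=g$ and $\tau=0$.
\end{proof}

The derivation of~\eqref{eqn:ft} is that of~\cite{cc21}; only the passage to the limit differs. For Adam, an energy inequality will take the place of the conservation law.

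\section{Continuous-Time Adam}
\label{sec:adam}

This section proves the main theorem. From Section~\ref{sec:adagrad} it uses only~\eqref{eqn:grad} and Lemma~\ref{lem:avg}.

\subsection{Description of Adam}
\label{sub:algo_adam}

Fix averaging rates $\lambda_1,\lambda_2\in(0,1)$. As in~\cite{cc21}, the letter $\alpha$ now denotes the bias correction
\begin{align*}
    \alpha(t)=\frac{1-(1-\lambda_1)^t}{\sqrt{1-(1-\lambda_2)^t}}, \qquad t\geq1.
\end{align*}
We use only that $\alpha$ is positive and $C^1$, with $\alpha(t)\to1$ and $\dot\alpha(t)\to0$ as $t\to\infty$. In particular, $\alpha$ and $1/\alpha$ are bounded. The Adam model of~\cite{cc21} is, for $i=1,\ldots,d$ and $t\geq1$,
\begin{align}
    \dot\mu_i=\lambda_1(g_i-\mu_i), \qquad
    \dot v_i=\lambda_2(g_i^2-v_i), \qquad
    \dot x_i=-\frac{\mu_i}{\alpha(t)\sqrt{v_i}}. \label{eqn:adam}
\end{align}
The right-hand side is locally Lipschitz on the region where every $v_i$ is positive, so each initial state there again determines a unique maximal solution.

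\subsection{Convergence of Adam}
\label{sub:conv_adam}

The next statement contains Theorem~2 of~\cite{cc21}, which assumes $0<\lambda_2<\lambda_1<1$.

\begin{theorem} \label{thm:adam}
Let Assumptions~\ref{assump_1}--\ref{assump_2} hold, and let $\lambda_1,\lambda_2\in(0,1)$ satisfy $\lambda_2<2\lambda_1$. For $\mu(1)=0$, any $x(1)\in\R^d$, and any positive $v_1(1),\ldots,v_d(1)$, the solution of~\eqref{eqn:adam} exists for all $t\geq1$, and $\lim_{t\to\infty}\nabla f(x(t))=0$.
\end{theorem}

\begin{proof}
The first equation in~\eqref{eqn:adam} reads $g=\mu+\dot\mu/\lambda_1$. By Lemma~\ref{lem:avg}, it suffices to show that the solution is global, that $\dot x$ is bounded, and that $\mu$ is square-integrable.

\medskip
\noindent{\em Step 1: the velocity is bounded.}
Put $\kappa=2-\lambda_2/\lambda_1>0$ and $z_i=v_i/\lambda_2-\kappa\mu_i^2/\lambda_1$. On the maximal interval of existence,~\eqref{eqn:adam} gives
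\begin{align}
    \dot z_i+\lambda_2z_i = g_i^2-2\kappa\mu_ig_i+\kappa\left(2-\frac{\lambda_2}{\lambda_1}\right)\mu_i^2=(g_i-\kappa\mu_i)^2\geq0. \label{eqn:square}
\end{align}
Thus $e^{\lambda_2t}z_i$ is non-decreasing, and it is positive at $t=1$. Hence $z_i>0$, that is, $\mu_i^2/v_i<\lambda_1/(\kappa\lambda_2)$, and so $\dot x$ is bounded. On any bounded time interval, it follows in turn that $x$, $g$, $\mu$ and $v$ are bounded, while $v_i(t)\geq v_i(1)e^{-\lambda_2(t-1)}$. The solution is therefore global.

\medskip
\noindent{\em Step 2: the momentum is square-integrable.}
Put $s_i=\alpha\sqrt{v_i}$ and $K=\sum_i\mu_i^2/s_i$. Since $\dot\alpha/\alpha\to0$ and $\lambda_2/2<\lambda_1$, there is $T\geq1$ such that
\begin{align*}
    \frac{\dot s_i}{s_i}=\frac{\dot\alpha}{\alpha}+\frac{\dot v_i}{2v_i}\geq\frac{\dot\alpha}{\alpha}-\frac{\lambda_2}{2}\geq-\lambda_1, \qquad t\geq T.
\end{align*}
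We have $\frac{d}{dt}f(x)=-\sum_ig_i\mu_i/s_i$ and $\frac{d}{dt}\mu_i^2=2\lambda_1(g_i\mu_i-\mu_i^2)$. The terms in $g_i\mu_i$ therefore cancel in the following derivative:
\begin{align}
    \frac{d}{dt}\big(2\lambda_1f(x)+K\big)=-\sum_{i=1}^d\left(2\lambda_1+\frac{\dot s_i}{s_i}\right)\frac{\mu_i^2}{s_i}\leq-\lambda_1K, \qquad t\geq T. \label{eqn:energy}
\end{align}
As $f$ and $K$ are non-negative, integrating~\eqref{eqn:energy} shows that $f(x)$ is bounded and $K$ is integrable on $[1,\infty)$. By~\eqref{eqn:grad}, $\norm{g}\leq G$ for some constant $G$. Then $\dot v_i\leq\lambda_2(G^2-v_i)$ gives $v_i\leq\max\{v_i(1),G^2\}$, so all the $s_i$ are at most some constant $S$. Hence $\norm{\mu}^2\leq SK$ is integrable.
\end{proof}

The same proof applies when $\sqrt{v_i}$ is replaced by $\sqrt{v_i+\varepsilon}$ or $\sqrt{v_i}+\varepsilon$, with $\varepsilon>0$, in~\eqref{eqn:adam} and in $s_i$. Either change enlarges the denominator and preserves the inequality $\dot s_i/s_i\geq\dot\alpha/\alpha-\lambda_2/2$.

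The proof also replaces the two steps of~\cite{cc21} mentioned in Section~\ref{sec:intro}. First, the velocity is said there to be bounded because $\mu_i$ is bounded and $v_i$ is positive. This is not enough, since $g\to0$ forces $v_i\to0$; the identity~\eqref{eqn:square} supplies the missing bound. Second, the integrability of the gradient is derived there from the assertion that $w=\mu_i^2/\sqrt{v_i}$ and $1/w$ are both integrable on $[1,\infty)$. This is impossible, since $w+1/w\geq2$. With Lemma~\ref{lem:avg}, that part of the argument is no longer needed.

\section{Conclusion}

The convergence theorems of Chakrabarti and Chopra for G-AdaGrad and Adam follow from one test: along a curve of bounded velocity, a square-integrable momentum forces the gradient to zero. For G-AdaGrad, a conservation law verifies both hypotheses. For Adam, they come from the perfect square~\eqref{eqn:square} and the energy inequality~\eqref{eqn:energy}. Like the original theorems, ours concern the gradient along deterministic continuous-time trajectories. They make no claim that $x(t)$ itself converges, or that the discrete iterations do.

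\end{document}
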